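\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{When Can a Change of Geometry Remove a Constraint?}
\author{Claude}
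\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which convex constraints can be removed from a sampling problem by a change of geometry that does not depend on the target. The model case is Mirrored Langevin Dynamics on the simplex, where one map sends every Dirichlet posterior to an unconstrained log-concave distribution. We prove that this phenomenon is rigid. If outcome probabilities are affine in the parameter, the likelihoods are all geodesically log-concave for some \emph{complete} Riemannian metric, even with auxiliary variables, if and only if the model is a decision tree. A mirror map achieves this if and only if the model is a product of simplices. We then weaken log-concavity to good conditioning, and prove that one change of variables conditions all unit-covariance Gaussians restricted to a convex body uniformly well if and only if the body is a polytope. On every polytope the entropic mirror map does so, and we derive a non-asymptotic rate for Mirrored Langevin Dynamics with this explicit map and any smooth convex potential.
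\end{abstract}

\section{Introduction}

The standard first-order approach to sampling from $e^{-V(x)}\drm x$ is to discretize the \textbf{Langevin Dynamics}
\begin{equation}\label{eq:ld}
\drm X_t=-\nabla V(X_t)\,\drm t+\sqrt2\,\drm B_t .
\end{equation}
Its theory, and that of its much faster descendants \cite{cclz,openai}, is strongest when $V$ is smooth and convex on all of $\RR^d$. For a target supported on a convex body $K$, Hsieh, Kavis, Rolland and Cevher \cite{hkrc} therefore proposed \textbf{Mirrored Langevin Dynamics} (MLD): push the target to $\RR^d$ by the gradient of a mirror map $h$, run \eqref{eq:ld} on the resulting \emph{dual} distribution, and map back. They gave two reasons to expect this to work. First, the entropic mirror map makes every Dirichlet posterior log-concave, whatever the data. Second, every strongly log-concave target on every $K$, under mild regularity, has a mirror map with a perfectly conditioned dual.

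However, the first fact is a computation on the simplex, and the map in the second is an optimal transport map built from the target itself. In mirror descent, one map is chosen for the constraint and then serves all objectives. This leaves two questions. On which domains can one geometry make all posteriors log-concave? On which domains can one map at least make all duals well conditioned?

In this paper, we answer both questions exactly; see Table~\ref{tab}. Our main result, \textbf{Theorem~\ref{thm:tree}}, concerns models whose outcome probabilities are affine in the parameter. These include multinomials with linear constraints, mixture weights and quantum state tomography. We allow any complete Riemannian geometry and any number of auxiliary variables, and we prove that the likelihoods can all be made log-concave only if $K$ is a \emph{treeplex}, the polytope of a decision tree. In that case a flat geometry already works, so curvature and overparametrization never enlarge the class. Mirror maps reach a strictly smaller class, the products of simplices (\textbf{Theorem~\ref{thm:mirror}}). These are exactly the domains on which MLD was implemented in \cite{hkrc}.

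For the second question, the dividing line is between polytopes and all other bodies. We prove a lower bound on the condition number of every change of variables, which is infinite unless $K$ is a polytope (\textbf{Theorem~\ref{thm:lower}}). For polytopes, we show that the entropic map works, and we obtain a convergence rate for MLD (\textbf{Theorems~\ref{thm:upper}} and \textbf{\ref{thm:rate}}).

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Requirement & Change of geometry & Possible exactly on & Reference\\
\midrule
Well-conditioned dual & mirror map, one per target & all convex bodies & \cite{hkrc}\\
Well-conditioned duals & one mirror map, or one chart & polytopes & Corollary~\ref{cor}\\
Log-concave posteriors & one chart, or one complete metric & treeplexes & Theorem~\ref{thm:tree}\\
Log-concave posteriors & one mirror map & products of simplices & Theorem~\ref{thm:mirror}\\
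\bottomrule
\end{tabular}
\caption{Which constraints can be removed.}\label{tab}
\end{table}

The main proof starts from the fact that probabilities sum to one. If they are also log-concave, their joint level sets must be parallel, and the geometry splits as a product. We show that a smallest factor is a simplex, remove it, and repeat.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:lc} classifies the models that can be made log-concave, and Section~\ref{sec:cond} treats conditioning and the convergence of MLD. The longer proofs are in the appendices.

\subsection{Related Work}

\noindent\textbf{Sampling with Mirror Maps:} The benefits of softmax coordinates for Dirichlet distributions were noted in \cite{mackay}, and \cite{pt} compares several parametrizations of the simplex. Following \cite{hkrc}, a fixed mirror map has been combined with Stein methods \cite{slm}, diffusion models \cite{lctt} and flow matching \cite{gbm}. The mirror-Langevin diffusion \cite{zpfp,clglmrs,ac} and walks on polytopes \cite{kn,gsty} take a different route and do not run \eqref{eq:ld} on a fixed dual. We are not aware of an earlier classification of the domains on which a fixed map gives good duals.

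\noindent\textbf{Geodesic Convexity:} Several non-convex likelihoods become convex in a complete metric \cite{wiesel,vishnoi}. The usual way to exclude all metrics is to exhibit a critical point that is not a global minimum. This is unavailable here, since our negative log-likelihoods are already convex in the incomplete Euclidean metric. Our argument is closer to the splitting of manifolds that carry affine functions \cite{innami}, and it uses de Rham's theorem.

\noindent\textbf{Tree Models:} Treeplexes are the strategy polytopes of sequential games \cite{vs,hgps}. The factorization of Dirichlet-type laws along a tree is classical \cite{dennis} and gives the easy direction of Theorem~\ref{thm:tree}. Our contribution is the converse.

\noindent\textbf{Hilbert Geometry:} The Hilbert metric of a convex body is bi-Lipschitz to Euclidean space exactly when the body is a polytope \cite{bernig,cv}, and Bernig's map \cite{bernig} is the gradient of the entropic mirror map. Corollary~\ref{cor} is a counterpart of this theorem for distributions. The idea of counting volume near each extreme point, which we use for Theorem~\ref{thm:lower}, is due to Vernicos \cite{vernicos}.

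\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout, $K\subset\RR^d$ is a compact convex set with non-empty interior and diameter $D$. We write $\|\cdot\|$ for the Euclidean and operator norms, and smooth means $\mathcal C^\infty$. A point $p\in K$ is \emph{exposed} if some affine function is non-negative on $K$ and vanishes on $K$ only at $p$. We write $\omega(p)\in[0,1]$ for the fraction of the unit sphere that lies in the normal cone of $K$ at $p$. The Poincar\'e constant of $\nu$ is the least $C$ such that $\mathrm{Var}_\nu f\le C\,\EE_\nu\|\nabla f\|^2$ for all smooth $f$.

\subsection{Charts and Geometries}
A \textbf{chart} is a smooth diffeomorphism $\Psi:\inte K\to\RR^d$. It is a \textbf{mirror chart} if $\Psi=\nabla h$ with $\nabla^2h\succ0$, in which case $\Psi^{-1}=\nabla h^\star$ for the Fenchel dual $h^\star$. The \textbf{dual} of a target $\pi\propto e^{-V}$ is the push-forward $\Psi\#\pi\propto e^{-W}$, where
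\begin{equation}\label{eq:dual}
W\circ\Psi=V+\log|\det\nabla\Psi| .
\end{equation}

More generally, a \textbf{geometry} on $K$ is a connected, complete, smooth Riemannian manifold $M$ without boundary, together with a smooth submersion $\Phi:M\to\inte K$. Completeness expresses that the constraint has been removed. We allow $\dim M>d$, which models auxiliary variables. A chart gives the geometry $M=\RR^d$, $\Phi=\Psi^{-1}$. A function on $M$ is \emph{convex} if it is convex along every geodesic. For a smooth $u$ this means $\Hess u\succeq0$.

\section{Log-Concavity without a Constraint}\label{sec:lc}

This section identifies all models that share the hidden log-concavity of the Dirichlet posterior. We first state the classification and then apply it.

\subsection{Motivation and Main Theorem}

A \textbf{linear model} on $K$ is a finite or infinite family $\Lc$ of affine functions, each positive on $\inte K$, such that $K=\{x:\ell(x)\ge0\text{ for all }\ell\in\Lc\}$. Up to a constant factor, $\ell(x)$ is the probability of an outcome when the parameter is $x$. A \textbf{Dirichlet-type density} is a probability density on $K$ of the form
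\begin{equation}\label{eq:dir}
\pi(x)\propto\prod_{\ell\in\Lc}\ell(x)^{n_\ell},
\end{equation}
with real exponents, finitely many of which are non-zero. Negative exponents, which arise from sparse priors, are allowed. When $\Lc$ consists of the barycentric coordinates of a simplex, \eqref{eq:dir} is the Dirichlet posterior.

We call a geometry \textbf{convexifying} if $-\log\ell\circ\Phi$ is convex on $M$ for every $\ell\in\Lc$. This is the least one needs for log-concave posteriors. Indeed, take any smooth positive prior density $e^{-W_0}$ on $M$. After $n$ observations of the outcome $\ell$, the posterior potential is $W_0-n\log\ell\circ\Phi$. If this is convex for all $n$, then dividing by $n$ and letting $n\to\infty$ shows that $-\log\ell\circ\Phi$ is convex.

\begin{definition}[Tree models]
Start from a single coordinate $z_0=1$, the \emph{root}. Finitely many times, pick an existing coordinate $z_p$ and append a \emph{block} of $k\ge2$ new non-negative coordinates whose sum is $z_p$. The same coordinate may be picked more than once. The resulting polytope is a \textbf{treeplex}. The pair $(K,\Lc)$ is a \textbf{tree model} if an affine bijection identifies $K$ with a treeplex and every $\ell\in\Lc$ with a positive multiple of one of its coordinates.
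\end{definition}

\begin{theorem}[Only trees can be convexified]\label{thm:tree}
For a linear model $\Lc$ on a convex body $K$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some geometry on $K$ is convexifying.
\item[(b)] $(K,\Lc)$ is a tree model.
\item[(c)] Under some chart, every Dirichlet-type density has a log-concave dual.
\end{enumerate}
Moreover, in every convexifying geometry, $\Phi$ is onto $\inte K$.
\end{theorem}
\begin{proof}
The implication (a)$\Rightarrow$(b) and the last claim are proved in \textbf{Appendix~\ref{app:tree}}. The argument above, with the uniform prior, gives (c)$\Rightarrow$(a).

For (b)$\Rightarrow$(c), let block $b$ have parent $p(b)$ and size $k_b$, and put $w_i=z_i/z_{p(b)}$ for $i\in b$. The map $z\mapsto w$ is a diffeomorphism from the relative interior of the treeplex onto a product of open simplices. Its Jacobian is block triangular, and $\drm z\propto\prod_b z_{p(b)}^{k_b-1}\,\drm w$. Each $z_i$ is a product of $w_j$'s, so \eqref{eq:dir} becomes a multiple of $\prod_i w_i^{\gamma_i-1}\drm w$. Integrability forces every $\gamma_i>0$. In each block write $w_i=e^{y_i}/\sum_{j\in b}e^{y_j}$, with one $y_j$ fixed to $0$. Then $\drm w=\prod_iw_i\,\drm y$, and the dual density is proportional to $\prod_iw_i^{\gamma_i}$. It is log-concave because each $\log w_i$ is concave in $y$.
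\end{proof}

The chart just constructed need not be the gradient of a convex function, and the next theorem shows that this cannot be repaired.

\begin{theorem}[Mirror maps reach only products of simplices]\label{thm:mirror}
A linear model has a convexifying mirror chart if and only if $K$ is affinely a product of simplices and every non-constant $\ell\in\Lc$ is a multiple of a barycentric coordinate of one factor. In that case, the sum of the entropies of the factors makes every Dirichlet-type density log-concave.
\end{theorem}
\begin{proof}
See \textbf{Appendix~\ref{app:mirror}}.
\end{proof}

\begin{remark}
The failure outside tree models grows with the data. In any geometry, some $\Hess(-\log\ell\circ\Phi)$ has a negative eigenvalue at some point. After $n$ observations of $\ell$, the Bakry--\'Emery tensor $\mathrm{Ric}+\Hess W$ of the posterior then has an eigenvalue at most $-cn+O(1)$ at that point, with $c>0$, whatever the prior.
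\end{remark}

\subsection{Applications to Constrained Posteriors}

Call a coordinate of a treeplex a \emph{leaf} if no block is attached to it. When $d\ge1$, the facets correspond bijectively to the leaves. Indeed, the leaf inequalities imply all the others, and for each leaf there is a point at which that coordinate alone vanishes.

\begin{example}[Beyond mirror maps]
The pyramid $\{0\le x_i\le t\le1,\ i=1,\dots,k\}$ is a treeplex: attach the block $(t,1-t)$ to the root and each block $(x_i,t-x_i)$ to $t$. For $k\ge2$ its apex lies on $2k>k+1$ facets, so it is not a product of simplices. Its facet model is therefore convexified by a chart, but by no mirror chart.
\end{example}

\begin{example}[Doubly stochastic matrices and the $\ell_1$ ball]
Moving mass between two coordinates of the last block of a treeplex changes exactly two facet functions. For $n\times n$ doubly stochastic matrices with $n\ge3$, every non-zero direction changes at least four entries. For the $\ell_1$ ball with $d\ge3$, it changes at least $2^{d-1}\ge4$ facet functions. So neither body is a treeplex, and on neither does a complete metric make all weighted logarithmic barriers convex.
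\end{example}

\begin{example}[Topic proportions]
In Latent Dirichlet Allocation with fixed topics, $K$ is a simplex. The family $\Lc$ consists of its barycentric coordinates $x_k$ and the word probabilities $\sum_k\phi_{kw}x_k$. A treeplex with $B$ blocks and $P$ non-leaf coordinates has $d+1+B-P$ leaves. It is thus a simplex exactly when each non-leaf coordinate carries a single block. In that case the leaves sum to one, so they are the $x_k$, and every coordinate is the sum of the leaves below it.

Hence a convexifying geometry exists if and only if each word has the same probability in all the topics that can produce it, and these sets of topics are pairwise nested or disjoint. Apart from this case, the log-concavity found in \cite{hkrc} is lost, in every geometry, once the topic assignments are summed out.
\end{example}

\begin{example}[Quantum state tomography]
Take an informationally complete measurement with finitely many outcomes, on a Hilbert space of dimension at least two. Its outcome probabilities cut out a polytope that strictly contains the set of density matrices. A convexifying geometry on the density matrices would be one on this polytope, and it would not be onto. By the last claim of Theorem~\ref{thm:tree}, none exists.
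\end{example}

\section{One Mirror Map for All Targets}\label{sec:cond}

So far we have asked for log-concave duals. The Langevin Dynamics needs less: a Poincar\'e inequality bounds its mixing time, and smoothness on average controls its discretization. We now ask when a single chart provides both, uniformly in the target.

It is enough to test a chart on the simplest strongly log-concave targets,
\[
\pi_\theta(x)\propto e^{-\|x-\theta\|^2/2}\,\mathbf 1_K(x),\qquad\theta\in\RR^d .
\]
Let $\nu_\theta=\Psi\#\pi_\theta\propto e^{-W_\theta}$, and define the \textbf{condition number} of the chart by
\begin{equation}\label{eq:kappa}
\kappa(\Psi)=\sup_\theta\|\Cov\nu_\theta\|\cdot\sup_\theta\EE_{\nu_\theta}\|\nabla W_\theta\|^2 .
\end{equation}
We write $\kappa_G(\Psi)$ when both suprema are restricted to $\|\theta\|\le G$. Finiteness of \eqref{eq:kappa} is a weak requirement. The first factor is at most the largest Poincar\'e constant, and the second is at most $Ld$ if all $W_\theta$ are $L$-smooth. If the map may depend on $\theta$, as in \cite{hkrc}, every dual can be made a standard Gaussian, and the product equals $d$.

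\begin{theorem}[Lower bounds for every chart]\label{thm:lower}
There is $c>0$, depending only on $d$ and $D$, such that for every chart $\Psi$ on $K$:
\begin{enumerate}
\item If $K$ has at least $N$ exposed points, then $\kappa(\Psi)\ge cN^{2/d}$.
\item If $\Psi$ is a mirror chart, then $\kappa(\Psi)\ge c\,\omega(p)^{-2/d}$ for every exposed point $p$.
\item If $K$ is the unit ball, then $\kappa_G(\Psi)\ge c\,G^{1-1/d}/\log^2G$ for all $G\ge1/c$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \textbf{Appendix~\ref{app:lower}}.
\end{proof}

Now let $K=\{x:Ax\le b\}$ be a polytope, where $A$ has $m$ rows $a_i$ of unit norm. With slacks $s=b-Ax$ and $S=\diag(s)$, the \textbf{entropic mirror map} is
\begin{equation}\label{eq:ent}
h(x)=\sum_{i=1}^m(s_i\log s_i-s_i),\qquad\nabla h=-A^\top\log s,\qquad H:=\nabla^2h=A^\top S^{-1}A .
\end{equation}
Let $\chi\ge1$ be the largest value of $\|A_B^{-1}\|$ over the invertible $d\times d$ row submatrices $A_B$. If $A$ is obtained by normalizing the rows of a totally unimodular matrix, then $\chi\le d^{3/2}$. This covers order polytopes and, in suitable coordinates, flow and transportation polytopes.

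\begin{theorem}[The entropic map on a polytope]\label{thm:upper}
The map $\nabla h$ in \eqref{eq:ent} is a mirror chart. Let $V\in\mathcal C^2$ satisfy $0\preceq\nabla^2V\preceq LI$ on $K$, and let $\nu\propto e^{-W}$ be the dual of $\pi\propto e^{-V}\mathbf 1_K$. Put $\Lambda=d+LD^2$ and $F=\Lambda+V\circ\nabla h^\star-\min_KV$. Then:
\begin{enumerate}
\item The Poincar\'e constant of $\nu$ is at most $16m^2$.
\item Pointwise, $\|\nabla F\|\le\chi F$, $\ \|\nabla W\|\le\chi F$ and $\|\nabla^2W\|\le3\chi^3F$. Also, $\EE_\nu F^2\le25\Lambda^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \textbf{Appendix~\ref{app:upper}}.
\end{proof}

\begin{corollary}\label{cor}
A convex body has a chart with $\kappa(\Psi)<\infty$ if and only if it is a polytope. In that case, the entropic map has $\kappa(\nabla h)\le400\,m^2\chi^2(d+D^2)^2$.
\end{corollary}
\begin{proof}
A convex body is the closed convex hull of its exposed points, so it has infinitely many unless it is a polytope. Now apply Theorem~\ref{thm:lower}, and Theorem~\ref{thm:upper} with $L=1$.
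\end{proof}

No mirror map avoids a polynomial dependence on $\chi$. The quadrilateral with vertices $(\pm1,0)$, $(0,-1)$ and $(0,\eta)$ has $\chi=\Theta(1/\eta)$ as $\eta\to0$, and its last vertex has $\omega=\Theta(\eta)$. By Theorem~\ref{thm:lower}, every mirror chart on it has $\kappa=\Omega(\chi)$.

\begin{algorithm}[t]
\caption{MLD \cite{hkrc} with the entropic map of a polytope}\label{alg}
\begin{algorithmic}[1]
\Require $x^0\in\inte K$, step-size $\beta$, number of iterations $T$
\State $y^0=\nabla h(x^0)$
\For{$t=0,\dots,T-1$}
\State At $x^t$, compute $S$, $H$ and the leverage scores $\lambda_i=a_i^\top H^{-1}a_i/s_i$.
\State $y^{t+1}=y^t-\beta H^{-1}\big(\nabla V(x^t)+A^\top S^{-1}\lambda\big)+\sqrt{2\beta}\,\xi^t$, with independent $\xi^t\sim\mathcal N(0,I)$
\State $x^{t+1}=\nabla h^\star(y^{t+1})$ \Comment{A convex program that does not involve $V$.}
\EndFor
\State \Return $x^T$
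\end{algorithmic}
\end{algorithm}

The bounds in Theorem~\ref{thm:upper} are enough to analyze the discretized dynamics in \textbf{Algorithm~\ref{alg}}.

\begin{theorem}[Convergence of MLD on polytopes]\label{thm:rate}
In the setting of Theorem~\ref{thm:upper}, let the law of $x^0$ be at most $e^{w}\pi$ for some $w\ge1$, and let $\epsilon\in(0,1)$. With a suitable constant step-size, the law of $x^T$ is within $\epsilon$ of $\pi$ in total variation for
\[
T=\tilde O\big(\epsilon^{-2}\,m^4\chi^6\,d\,w^2(\Lambda+w)^2\big),
\]
where $\tilde O$ hides logarithms of $m,\chi,\Lambda,w$ and $1/\epsilon$.
\end{theorem}
\begin{proof}
See \textbf{Appendix~\ref{app:rate}}.
\end{proof}

Such a start is easy to find. Suppose $K$ contains a ball $\mathsf B$ of radius $r$, that $\|\nabla V\|\le G$ on $K$, and that $x^\ast$ minimizes $V$ on $K$. Draw $x^0$ uniformly from $x^\ast+(\mathsf B-x^\ast)/(1+GD)$. On this set $V\le V(x^\ast)+1$, so we may take $w=1+d\log\big((1+GD)D/r\big)$. The rate is thus polylogarithmic in $G$, whereas on the ball every chart has a condition number that grows polynomially in $G$.

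\begin{remark}
Theorem~\ref{thm:lower} concerns one chart with constants common to all targets. It does not cover preconditioners fitted to the target, and it is not an oracle lower bound. Theorem~\ref{thm:rate} gives MLD an explicit guarantee on all polytopes, but we do not claim that its exponents compete with the best polytope samplers.
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

Let $(M,\Phi)$ be convexifying. We prove by induction on $d$ that $(K,\Lc)$ is a tree model and that $\Phi$ is onto. For $d=0$, the body is a point and each $\ell$ is a positive constant, hence a multiple of the root. Let $d\ge1$.

Passing to the universal cover, we may assume that $M$ is simply connected. We regard affine functions as functions on $M$ through $\Phi$. In this appendix, $\nabla$ is the Levi-Civita connection, so that
\begin{equation}\label{eq:hess}
\Hess f(Y,X)=Y(\drm f(X))-\drm f(\nabla_YX).
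\end{equation}
A subbundle of $TM$ is \emph{parallel} if $\nabla_YX$ is a section of it whenever $X$ is. We use \textbf{de Rham's theorem} \cite[Chapter~IV, Theorem~6.1]{kono}: if a complete, simply connected $M$ has a parallel subbundle, then $M$ is isometric to a product $M_1\times M_2$ of complete connected manifolds, and the subbundle is the tangent bundle of the leaves $M_1\times\{q\}$.

Call a linear subspace $U\subset\RR^d$ parallel if the subbundle $\Uc=(\drm\Phi)^{-1}(U)$ is parallel. The whole space is parallel. Fix a non-zero parallel $U$ of least dimension, and let $\Lc_U$ be the set of $\ell\in\Lc$ that are not constant along $U$.

Since $K$ is bounded, each non-zero direction in $U$ strictly decreases some $\ell\in\Lc_U$. The linear parts of these functions, restricted to $U$, therefore lie in no closed half-space through the origin, and so they generate the dual space of $U$ as a convex cone. By Carath\'eodory's theorem, for each $\ell_0\in\Lc_U$ there are $\ell_1,\dots,\ell_r\in\Lc_U$, with $r\ge1$ and with linearly independent linear parts on $U$, such that after positive rescaling
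\[
\bar\ell:=\ell_0+\ell_1+\dots+\ell_r\quad\text{is constant along }U .
\]
We call $(\ell_0,\dots,\ell_r)$ a \emph{circuit}, and we put $u_i=-\log\ell_i$.

\subsection{Every circuit has $r=\dim U$}

Let $U'\subset U$ be the subspace along which all the $\ell_i$ are constant, and let $\Uc'=(\drm\Phi)^{-1}(U')$. We show that $U'$ is parallel. Let $X$ be a section of $\Uc'$ and $Y$ any vector field. The form $\drm\bar\ell$ vanishes on $\Uc$, and $\nabla_YX\in\Uc$. So \eqref{eq:hess} gives $\Hess\bar\ell(Y,X)=0$. By the chain rule,
\[
\sum_{i=0}^r\ell_i\Hess u_i=-\Hess\bar\ell+\sum_{i=0}^r\frac{\drm\ell_i\otimes\drm\ell_i}{\ell_i}.
\]
The right-hand side vanishes at $(X,X)$. Every term on the left is positive semidefinite, so $\Hess u_i(X,X)=0$, and therefore $\Hess u_i(Y,X)=0$, for each $i$. Since $\drm u_i(X)\equiv0$, \eqref{eq:hess} now gives $\drm u_i(\nabla_YX)=0$. Hence $\nabla_YX\in\Uc'$.

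Thus $U'$ is parallel, of dimension $\dim U-r$. Minimality forces $U'=\{0\}$. So $r=\dim U$, and $\Uc'=\ker\drm\Phi$ is parallel.

\subsection{Every slice is a full simplex}\label{app:slice}

The subbundle $\Uc\cap(\ker\drm\Phi)^\perp$ is parallel, and $\drm\Phi$ maps each of its fibers isomorphically onto $U$. Let $M=M_1\times M_2$ be the corresponding splitting. Fix a leaf $\mathcal F=M_1\times\{q\}$, a point $p_0\in\mathcal F$, and $x=\Phi(p_0)$. Then $\Phi$ restricts to a local diffeomorphism from $\mathcal F$ into $x+U$. For any circuit, consider the open simplex
\[
\Sigma=\{x'\in x+U:\ \ell_i(x')>0\text{ for }i=0,\dots,r\}.
\]
We have $\Phi(\mathcal F)\subset(x+U)\cap\inte K\subset\Sigma$, and we claim that
\begin{equation}\label{eq:slice}
\Phi(\mathcal F)=(x+U)\cap\inte K=\Sigma .
\end{equation}

The image $\Phi(\mathcal F)$ is open in $\Sigma$, so it suffices to show that it is closed there. Let $p_k\in\mathcal F$ and $\Phi(p_k)\to x'\in\Sigma$. There is $C$ with $u_i(p_k)\le C$ for all $i$ and all $k\ge0$. If $(p_k)$ has a bounded subsequence, then $x'\in\Phi(\mathcal F)$ by completeness.

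Otherwise, join $p_0$ to $p_k$ by unit-speed minimizing geodesics of $\mathcal F$, which are also geodesics of $M$. By convexity, $u_i\le C$ along them. A subsequence converges to a geodesic ray in $\mathcal F$ on which every $u_i\le C$. A convex function on $[0,\infty)$ that is bounded above is non-increasing, so every $\ell_i$ is non-decreasing along the ray. Their sum is constant, so each is constant. Since $U'=\{0\}$, the map $\Phi$ is constant along the ray. This is impossible for a local diffeomorphism, and \eqref{eq:slice} follows.

\subsection{There is only one circuit}\label{app:one}

Fix a circuit $(\ell_0,\dots,\ell_r)$. Any $\ell\in\Lc_U$ belongs to some circuit. By \eqref{eq:slice}, the two circuits cut out the same simplex in $x+U$ for every $x\in\Phi(M)$. So on each such $x+U$ we have $\ell=\gamma\ell_i$ for some $i$ and some $\gamma>0$. No two of the $\ell_i$ have positively proportional linear parts on $U$. Hence $i$ and $\gamma$ are determined by the linear part of $\ell$ and do not depend on $x$. As $\Phi(M)$ is open, $\ell=\gamma\ell_i$ identically.

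\subsection{Removing the simplex}\label{app:remove}

Let $\varpi:\RR^d\to\RR^d/U$ be the quotient map, $K'=\varpi(K)$ and $\Lc'=(\Lc\setminus\Lc_U)\cup\{\bar\ell\}$. The members of $\Lc'$ descend to the quotient and are positive on $\inte K'=\varpi(\inte K)$. The map $x\mapsto(\varpi x,\ell_0(x),\dots,\ell_r(x))$ is an affine bijection from $\RR^d$ onto $\{(x',z):\sum_iz_i=\bar\ell(x')\}$. By Appendix~\ref{app:one}, it carries $K$ to the set where $z\ge0$ and $\ell(x')\ge0$ for all $\ell\in\Lc\setminus\Lc_U$. Therefore $K'=\{x':\ell(x')\ge0\text{ for all }\ell\in\Lc'\}$, and
\begin{equation}\label{eq:attach}
K\cong\Big\{(x',z):\ x'\in K',\ z\ge0,\ \textstyle\sum_iz_i=\bar\ell(x')\Big\}.
\end{equation}

So $\Lc'$ is a linear model on $K'$, and $(M,\varpi\circ\Phi)$ is a geometry on $K'$. To see that it is convexifying, we only need to check $\bar\ell$. This function is constant on each leaf, and by \eqref{eq:slice} it equals the supremum of $\ell_0$ over the leaf. Hence
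\[
-\log\bar\ell(p,q)=\inf_{p'\in M_1}u_0(p',q),\qquad(p,q)\in M_1\times M_2 .
\]
The right-hand side is convex in $q$. Indeed, given a geodesic segment in $M_2$, choose near-optimal points $p'$ at its two ends and join them by a geodesic in $M_1$. The pair is a geodesic of $M$, along which $u_0$ is convex. So $-\log\bar\ell$ is convex on $M$.

By induction, $(K',\Lc')$ is a tree model, and in particular $\bar\ell=\gamma z_p$ for some coordinate $z_p$ and some $\gamma>0$. By \eqref{eq:attach}, $K$ is obtained by attaching the block $(\ell_0/\gamma,\dots,\ell_r/\gamma)$ to $z_p$. Every member of $\Lc$ is a positive multiple of an old or a new coordinate, so $(K,\Lc)$ is a tree model. Finally, $\varpi\circ\Phi$ is onto $\inte K'$ by induction, and $\Phi(M)$ is a union of full slices by \eqref{eq:slice}. So $\Phi$ is onto $\inte K$. \qed

\section{Proof of Theorem~\ref{thm:mirror}}\label{app:mirror}

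The models in the statement are the tree models in which every block is attached to the root. For these, the gradient of the sum of the entropies is, up to an invertible linear map, the chart in the proof of (b)$\Rightarrow$(c). This proves sufficiency and the last sentence of the theorem.

For necessity, we follow the induction of Appendix~\ref{app:tree} with $M=\RR^d$ and $\Phi=\nabla h^\star$. It suffices to show that $\bar\ell$ is constant and that $(K',\Lc')$ again has a convexifying mirror chart.

A parallel subbundle of Euclidean space is a fixed subspace $Z$, so $\nabla^2h(x)U=Z$ for all $x$. Hence
\begin{equation}\label{eq:mixed}
\ip{u}{\nabla^2h(x)v}=0\qquad\text{for all }u\in U,\ v\in Z^\perp .
\end{equation}
Positive definiteness gives $U\cap Z^\perp=\{0\}$. So $\RR^d=U\oplus Z^\perp$, and the orthogonal projection $P_U$ maps $Z$ isomorphically onto $U$. We identify $\RR^d/U$ with $Z^\perp$.

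For $v\in\inte K'$, let $\Sigma(v)=\{u\in U:u+v\in\inte K\}$ and $g_v(u)=P_U\nabla h(u+v)$. By \eqref{eq:slice}, $\nabla h$ maps $v+\Sigma(v)$ onto a coset of $Z$. So $g_v$ is a homeomorphism from $\Sigma(v)$ onto $U$, and $\|g_v(u)\|\to\infty$ as $u\to\partial\Sigma(v)$. By \eqref{eq:mixed} and the convexity of $K$, we have $g_v=g_{v'}$ on $\Sigma(v)\cap\Sigma(v')$.

Suppose that this intersection is non-empty and $\Sigma(v)\not\subset\Sigma(v')$. A segment starting in the intersection then reaches $\partial\Sigma(v')$ at a point of $\Sigma(v)$. Along it, $g_{v'}$ is unbounded while $g_v$ is bounded, a contradiction. So two such simplices that meet are equal. It follows that $\Sigma(v)$ is locally constant in $v$, hence equal to a fixed $\Sigma$.

For every $v$, the function $u\mapsto\ell_i(u+v)$ has the same linear part and has infimum zero on $\Sigma$. So it does not depend on $v$, and $\bar\ell$ is constant. Moreover, $\inte K=\Sigma+\inte K'$, and \eqref{eq:mixed} gives $h(u+v)=h_1(u)+h_2(v)$. The gradient $\nabla h_2(v)=P_{Z^\perp}\nabla h(u+v)$ is onto $Z^\perp$, so it is a mirror chart on $K'$. Its inverse is the restriction of $\varpi\circ\Phi$ to $Z^\perp$, which is convexifying for $\Lc'$ by Appendix~\ref{app:remove}. \qed

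\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct many targets that are concentrated on disjoint sets. Each dual occupies a fixed amount of volume, and all the duals must fit in a ball of logarithmic radius. We begin with a standard estimate, which is also used later.

\begin{lemma}\label{lem:energy}
Let $\Ec$ be continuous and convex on $K$ with minimum $0$, and let $X$ have density proportional to $e^{-\Ec}$ on $K$. Then $\EE e^{\Ec(X)/2}\le2^d$ and $\EE\,\Ec(X)^2\le(4d)^2$.
\end{lemma}
\begin{proof}
If $x^\ast$ is a minimizer, then $\Ec(\frac{x^\ast+x}2)\le\Ec(x)/2$. Integrating over $(x^\ast+K)/2\subset K$ gives $\int_Ke^{-\Ec}\ge2^{-d}\int_Ke^{-\Ec/2}$, which is the first claim. The function $t\mapsto(1+\log t)^2$ is increasing and concave on $[1,\infty)$. So Jensen's inequality gives $\EE(1+\Ec/2)^2\le(1+d\log2)^2$, and the second claim follows.
\end{proof}

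Translate $K$ so that $0\in\inte K$. Let $\sigma^2$ and $\mathcal I$ be the two suprema in \eqref{eq:kappa}, which we may assume finite. Below, $C$, $c$ and $\rho$ depend only on $d$ and $D$. For $x,z\in\inte K$, define the metric
\[
\delta(x,z)=\sup_\ell\,|\log\ell(x)-\log\ell(z)|,
\]
where $\ell$ ranges over all affine functions that are positive on $\inte K$. By separation, for $\eta\in(0,1)$,
\begin{equation}\label{eq:chord}
\ell(z)\ge\eta\,\ell(x)\text{ for all such }\ell\quad\Longleftrightarrow\quad z\in\eta x+(1-\eta)K .
\end{equation}
In particular, $\delta(x,z)$ is unchanged if $K$ is replaced by an affine section containing $x$ and $z$.

\subsection{One target for each point}

\begin{lemma}\label{lem:local}
There is $\rho>0$ such that each $x\in\inte K$ has a parameter $\theta(x)$ with $\|\theta(x)\|\le4d/\dist(x,\partial K)$ and $\pi_{\theta(x)}\{z:\delta(x,z)\le\rho\}\ge3/4$.
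\end{lemma}
\begin{proof}
Let $\mu_\theta\propto e^{\ip\theta z}\mathbf 1_K$, so that $\pi_\theta\le e^{D^2/2}\mu_\theta$. The mean map of this exponential family is onto $\inte K$. Choose $\theta$ so that $\mu_\theta$ has mean $x$, and let $\Ec(z)=\max_K\ip\theta\cdot-\ip\theta z$. By Lemma~\ref{lem:energy},
\[
\|\theta\|\dist(x,\partial K)\le\Ec(x)=\EE_{\mu_\theta}\Ec\le4d .
\]
For $z\in K$, a change of variables and Jensen's inequality give
\begin{equation}\label{eq:dilate}
\mu_\theta\big(\eta z+(1-\eta)K\big)=(1-\eta)^d\,\EE_{X\sim\mu_\theta}e^{\eta\ip\theta{z-X}}\ge(1-\eta)^de^{\eta\ip\theta{z-x}} .
\end{equation}
Apply this with $z=x$. By \eqref{eq:chord}, with $\mu_\theta$-probability at least $1-d\eta$ we have $\ell(X)\ge\eta\ell(x)$ for all $\ell$.

Next, let $\Ec(z)\le t$. On $(z+K)/2$ we have $\ell\ge\ell(z)/2$. So \eqref{eq:dilate}, with $1/2$ in place of $\eta$, gives
\[
\ell(x)=\EE_{\mu_\theta}\ell\ge2^{-d-1}e^{-t/2}\ell(z)\qquad\text{for all }\ell .
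\]
Also, $\mu_\theta(\Ec>t)\le4d/t$. Choose $\eta$ and $t$ with $d\eta+4d/t\le e^{-D^2/2}/4$, and take $\rho=\max\{\log\frac1\eta,\ (d+1)\log2+\frac t2\}$.
\end{proof}

Let $\bar y(\theta)$ be the mean of $\nu_\theta$, and let $\mathcal B(x)=\{z:\delta(x,z)\le\rho\}$.

\begin{lemma}\label{lem:volume}
For each $x\in\inte K$, the part of $\Psi(\mathcal B(x))$ within distance $C\sigma\log(2+\|\theta(x)\|)$ of $\bar y(0)$ has volume at least $c\,\mathcal I^{-d/2}$. Only targets with $\|\theta\|\le\|\theta(x)\|$ are used.
\end{lemma}
\begin{proof}
For a unit vector $v$, we have $\frac{\drm}{\drm t}\bar y(tv)=\Cov_{\pi_{tv}}(\Psi(X),\ip vX)$. Its norm is at most $\sigma$ times the standard deviation of $\ip vX$. That standard deviation is at most $D$. It is also at most $4d\,e^{D^2/4}/t$, by Lemma~\ref{lem:energy} applied to $\mu_{tv}$. Integrating gives $\|\bar y(\theta)-\bar y(0)\|\le C\sigma\log(2+\|\theta\|)$.

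Take $\theta=\theta(x)$, and let $\mathcal A$ be the part of $\Psi(\mathcal B(x))$ within distance $2\sigma\sqrt d$ of $\bar y(\theta)$. By Lemma~\ref{lem:local} and Chebyshev's inequality, $\nu_\theta(\mathcal A)\ge1/2$. Translating $\nu_\theta$ by a vector $a$ changes its density by at most $\|a\|\,\EE\|\nabla W_\theta\|\le\|a\|\sqrt{\mathcal I}$ in $L^1$. So $\nu_\theta(\mathcal A+a)\ge1/4$ whenever $\|a\|\le1/(4\sqrt{\mathcal I})$. Therefore
\[
\vol(\mathcal A)=\int_{\RR^d}\nu_\theta(\mathcal A+a)\,\drm a\ge c\,\mathcal I^{-d/2}.\qedhere
\]
\end{proof}

\subsection{Many points near each exposed point}

\begin{lemma}\label{lem:pack}
Let $p$ be exposed. For each integer $R\ge1$, there are $R^d$ points $x\in\inte K$ whose sets $\mathcal B(x)$ are pairwise disjoint and which satisfy $\dist(x,\partial K)\ge e^{-3\rho(d+1)R}\dist(0,\partial K)$. As $R\to\infty$, the union of these sets shrinks to $p$.
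\end{lemma}
\begin{proof}
Let $\eta=e^{-3\rho}$ and $k\in\{R+1,\dots,2R\}\times\{1,\dots,R\}^{d-1}$. Put $x_0=0$ and $K_0=K$. For $j=1,\dots,d$, choose an affine function $\ell_j$ that is non-constant on $K_{j-1}$ and has minimum zero there, attained at $p_j$. These choices depend only on $k_1,\dots,k_{j-1}$, and we take $\ell_1$ to expose $p_1=p$. Set
\[
x_j=\eta^{k_j}x_{j-1}+(1-\eta^{k_j})p_j,\qquad K_j=K_{j-1}\cap\{\ell_j=\ell_j(x_j)\}.
\]
Then $K_j$ is a $(d-j)$-dimensional section of $K$ through $x_j\in\inte K$. Let $x(k)=x_d$, which lies in every $K_j$. The distance to $\partial K$ is concave on $K$, so $\dist(x_j,\partial K)\ge\eta^{k_j}\dist(x_{j-1},\partial K)$. Since $\sum_jk_j\le(d+1)R$, the stated bound follows.

If $k$ and $k'$ first differ in position $j$, then $x(k)$ and $x(k')$ lie in the same section $K_{j-1}$, and their values of $\ell_j$ differ by a factor of at least $1/\eta$. So $\delta(x(k),x(k'))\ge3\rho$, and the two sets are disjoint. Finally, $\ell_1\le e^\rho\eta^R\ell_1(0)$ on every $\mathcal B(x(k))$, and $\ell_1$ vanishes on $K$ only at $p$.
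\end{proof}

\subsection{Counting volume}

\emph{Claim 1.} Apply Lemma~\ref{lem:pack} at $N$ exposed points. For large $R$, all $NR^d$ sets $\mathcal B(x)$ are disjoint, and Lemma~\ref{lem:local} gives $\log(2+\|\theta(x)\|)\le CR$ for each of them. Since $\Psi$ is injective, Lemma~\ref{lem:volume} places $NR^d$ disjoint sets of volume at least $c\,\mathcal I^{-d/2}$ in a ball of radius $C\sigma R$. Hence $N\mathcal I^{-d/2}\le C\sigma^d$, which is the claim.

\emph{Claim 2.} Let $\Psi=\nabla h$. Suppose that $x_n\to p$, $\|\nabla h(x_n)\|\to\infty$ and $\nabla h(x_n)/\|\nabla h(x_n)\|\to v$. For each $z\in\inte K$, monotonicity gives $\ip{\nabla h(x_n)-\nabla h(z)}{x_n-z}\ge0$. Hence $\ip v{p-z}\ge0$, so $v$ lies in the normal cone at $p$.

Fix $\alpha>0$, and let $\mathcal C_\alpha$ be the cone of vectors within angle $\alpha$ of the normal cone. By the previous paragraph, $\nabla h$ maps some neighborhood of $p$ in $\inte K$ into the union of $\mathcal C_\alpha$ and a bounded set. We repeat the count for the single point $p$, divide by $R^d$ and let $R\to\infty$. This gives $\mathcal I^{-d/2}\le C\sigma^d\omega_\alpha$, where $\omega_\alpha$ is the fraction of the sphere in $\mathcal C_\alpha$. As $\alpha\to0$, we have $\omega_\alpha\to\omega(p)$.

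\emph{Claim 3.} Restrict the suprema to $\|\theta\|\le G$, with $G$ large. Choose $cG^{(d-1)/2}$ unit vectors $v$ at mutual distances at least $C/\sqrt G$, and let $x_v=(1-4d/G)v$. Then $\|\theta(x_v)\|\le G$. The function $\ell=1-\ip v\cdot$ has $\ell(x_v)=4d/G$ and $\ell(x_{v'})\ge\|v-v'\|^2/4$. So, if $C$ is large enough, the sets $\mathcal B(x_v)$ are disjoint. Lemma~\ref{lem:volume} now gives $G^{(d-1)/2}\mathcal I^{-d/2}\le C(\sigma\log G)^d$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Since $K$ is bounded, $A$ has full column rank and $H\succ0$. For each $y$, the function $h-\ip y\cdot$ has a unique minimizer over $K$. This minimizer is interior, because $h$ has slope $-\infty$ from any boundary point toward the interior. So $\nabla h$ is a mirror chart.

\subsection{The Poincar\'e inequality}

Let $x,x'\in\inte K$, and let the chord through them contain the points $p,x,x',p'$ in this order, with $p,p'\in\partial K$. Their cross-ratio distance is
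\[
d_K(x,x')=\frac{\|x-x'\|\,\|p-p'\|}{\|p-x\|\,\|x'-p'\|}.
\]
Lov\'asz and Vempala \cite{lv} proved that every log-concave $\pi$ with support $K$ and every measurable partition $K=S_1\cup S_2\cup S_3$ satisfy
\[
\pi(S_3)\ge d_K(S_1,S_2)\,\pi(S_1)\,\pi(S_2).
\]
Since $s_i(p)\ge0$, we have $s_i(x')/s_i(x)\le\|p-x'\|/\|p-x\|\le1+d_K(x,x')$. The same holds with $x$ and $x'$ exchanged. So $|\log s_i(x)-\log s_i(x')|\le d_K(x,x')$, and
\[
\|\nabla h(x)-\nabla h(x')\|\le m\,d_K(x,x') .
\]
Thus every Borel set $E\subset\RR^d$ has $\nu$-boundary measure at least $\nu(E)(1-\nu(E))/m$. The Cheeger constant of $\nu$ is therefore at least $1/(2m)$, and Cheeger's inequality bounds the Poincar\'e constant by $16m^2$.

\subsection{Smoothness}

Let $Q=S^{-1}AH^{-1}$. For $f\in\RR^m$, the vector $Q^\top f$ is a weighted least-squares solution of $Ax=f$. Every such solution is a convex combination of the basic solutions $A_B^{-1}f_B$ \cite{bt}; see also \cite{stewart}. Hence $\|Q\|\le\chi$.

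By \eqref{eq:dual}, up to a constant, $W=\Ec+J$ with $\Ec=V-\min_KV$ and $J=\log\det H$. We view both as functions of $y$, so that $F=\Lambda+\Ec$. Move $y$ along a line with unit velocity $v$, and let dots denote derivatives along it. Put $q=Qv$, so that $\|q\|\le\chi$, and let $q^2$ be its entrywise square. Then
\[
\dot x=H^{-1}v,\qquad\dot s=-Sq,\qquad\dot H=A^\top S^{-1}\diag(q)A .
\]
Differentiating once more gives
\[
\ddot x=-H^{-1}g,\qquad\dot q=q^2-Qg,\qquad\text{where }g=A^\top q^2\text{ and }\|g\|\le\sum_iq_i^2\le\chi^2 .
\]

\emph{The potential.} Since $|\dot s_i|\le\chi s_i$, both points $x\pm\dot x/\chi$ lie in $K$. So $\|\dot x\|\le\chi D/2$, and
\[
\min_KV\le V(x\pm\dot x/\chi)\le V(x)\pm\dot\Ec/\chi+LD^2/8 .
\]
As $v$ is arbitrary, $\|\nabla\Ec\|\le\chi(\Ec+LD^2)$. Since $\nabla\Ec=H^{-1}\nabla V$, we also have $\ddot\Ec=\ip{\dot x}{\nabla^2V\dot x}-\ip{\nabla\Ec}g$. Therefore
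\[
|\ddot\Ec|\le\chi^2LD^2/4+\chi^3(\Ec+LD^2).
\]

\emph{The Jacobian.} The leverage scores $\lambda$ form the diagonal of the rank-$d$ orthogonal projection $\Pi=S^{-1/2}AH^{-1}A^\top S^{-1/2}$. So $0\le\lambda_i\le1$ and $\|\lambda\|\le\sqrt d$. We have $\dot J=\tr(H^{-1}\dot H)=\ip\lambda q$. Hence $\nabla J=Q^\top\lambda$ and $\|\nabla J\|\le\chi\sqrt d$. This also shows that the drift in Algorithm~\ref{alg} is $-\nabla W$. Next,
\[
\ddot J=\tr(H^{-1}\ddot H)-\tr\big((H^{-1}\dot H)^2\big)=\ip\lambda{2q^2-Qg}-\sum_{i,j}\Pi_{ij}^2q_iq_j .
\]
The last sum is non-negative. It is at most $\ip\lambda{q^2}\le\chi^2$, because $\sum_j\Pi_{ij}^2=\lambda_i$. So $|\ddot J|\le2\chi^2+\chi^3\sqrt d$.

Adding these bounds, and using $\chi\ge1$ and $LD^2/4+2\le2\Lambda\le2F$, gives the three pointwise estimates. By Lemma~\ref{lem:energy}, $(\EE_\nu F^2)^{1/2}\le\Lambda+4d\le5\Lambda$. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

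Total variation is preserved by $\nabla h$, so we work in the dual. Set
\begin{gather*}
\tau=16m^2\big(w+\log\tfrac2\epsilon\big),\qquad\beta=\frac\tau T,\qquad B=\Lambda+2d+2w+2\log\tfrac{8T}\epsilon,\\
\zeta=\log\tfrac{16dT}\epsilon,\qquad\rho=2\sqrt{\beta d\zeta},\qquad\Delta=17\chi^3B\rho .
\end{gather*}
Choose $T\ge600\,\tau^2\chi^6B^2d\,\zeta/\epsilon^2$. The right-hand side is polylogarithmic in $T$, so a $T$ of the stated order suffices. Then $\tau\Delta^2\le2\epsilon^2$. In particular $\Delta\le1$, which together with $\beta\le\rho^2/4$ gives
\begin{equation}\label{eq:small}
2\chi\rho\le1\qquad\text{and}\qquad e\chi B\beta<\rho .
\end{equation}

Let $Y_t$ be the Langevin Dynamics for $W$ started from $y^0$. It is reversible with respect to the probability measure $\nu$ on $\RR^d$, so it does not explode, and its law stays at most $e^w\nu$. By the Poincar\'e inequality \cite{bgl},
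\[
d_{\mathrm{TV}}(Y_\tau,\nu)\le\tfrac12e^{w/2}e^{-\tau/(16m^2)}\le\epsilon/4 .
\]

Let $\Omega$ be the event that, for every $k<T$, we have $F(Y_{k\beta})\le B$ and the driving noise moves by at most $\rho$ during $[k\beta,(k+1)\beta]$. By Lemma~\ref{lem:energy} and Markov's inequality, the first condition fails for some $k$ with probability at most $Te^w2^de^{-(B-\Lambda)/2}\le\epsilon/8$. By the Gaussian maximal inequality in each coordinate, the second fails with probability at most $2dTe^{-\zeta}=\epsilon/8$. So $\Omega$ has probability at least $1-\epsilon/4$.

The function $\log F$ is $\chi$-Lipschitz. On $\Omega$, \eqref{eq:small} therefore gives $F\le eB$ on the ball of radius $2\rho$ around $Y_{k\beta}$. On this ball, $\|\nabla W\|\le e\chi B$ and $\|\nabla^2W\|\le3e\chi^3B$. By \eqref{eq:small} again, $Y_t$ cannot leave the ball during the step. Hence, on $\Omega$,
\[
\|\nabla W(Y_t)-\nabla W(Y_{k\beta})\|\le6e\chi^3B\rho\le\Delta\qquad\text{for }t\in[k\beta,(k+1)\beta].
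\]

Let $\hat Y$ have the same starting point and noise as $Y$, and on each step the drift
\[
-\nabla W(\hat Y_{k\beta})-P_\Delta\big(\nabla W(\hat Y_t)-\nabla W(\hat Y_{k\beta})\big),
\]
where $P_\Delta$ projects onto the centered ball of radius $\Delta$. By pathwise uniqueness, $\hat Y=Y$ on $\Omega$. Deleting the second term of the drift gives the continuous interpolation of Algorithm~\ref{alg}. That term is bounded by $\Delta$, so Girsanov's theorem bounds the relative entropy between the two path laws by $\tau\Delta^2/4$. By Pinsker's inequality, $d_{\mathrm{TV}}(\hat Y_\tau,y^T)\le\sqrt{\tau\Delta^2/8}\le\epsilon/2$. The three errors $\epsilon/4$, $\epsilon/4$ and $\epsilon/2$ add up to $\epsilon$. \qed

\end{document}
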